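# The Functional Dimension of Random ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network of width $n$ and depth $d$ has about $dn^2$ parameters, but how many of them does a typical network use? The natural count is the functional dimension: the number of independent ways in which the parameters can move the function. Grigsby, Lindsey and Rolnick found experimentally that at initialization it often falls short of its maximum. In this work we determine its asymptotic size. For fixed depth and fixed input dimension $k\ge2$, we prove that the functional dimension of a He-initialized network is $(c+o(1))n^2$, where $c$ is deterministic and $0<c<d-2$. For large depth, $c\sim\sqrt{\pi k}\,(\log d)^{3/2}$ on any ball of inputs. On the whole input space, $c\sim\kappa d^{2/3}$, where the universal constant $\kappa$ comes from fractional Brownian motion. Thus hidden symmetries take up almost all of the parameter space of a wide, deep random network. We also find the size of the smallest ReLU network that agrees exactly with a random one on a ball.

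## 1. Introduction

Neural networks are trained through their parameters and judged by their functions, and many parameters give the same function. Every ReLU network is unchanged by permuting the neurons of a layer or by positively rescaling a neuron. Grigsby, Lindsey and Rolnick (2023), cited below as GLR, call any further redundancy a *hidden symmetry*. They ask how faithfully parameter space represents the functions it defines.

The best case is now well understood. If the input and hidden layers have width at least two, then an open set of parameters has no hidden symmetries (Grillo and Montúfar, 2026). The typical case is different. GLR computed the functional dimension of randomly initialized networks and saw losses that grow with depth. They left open how the loss scales and which mechanisms are mainly responsible for it.

We answer both questions for wide networks with fixed input dimension. Our results are the following.

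- We prove a law of large numbers for the functional dimension at every depth (Theorem 4.1). It follows from a deterministic statement (Theorem B.1): to leading order, the functional dimension depends only on the distribution of the pre-activation functions within each layer.
- We find the sharp growth of the limit with depth (Theorem 4.2). The fraction of the parameters that is used decays like $(\log d)^{3/2}/d$ on a ball and like $d^{-1/3}$ on $\mathbb R^k$. The first rate is also the optimal rate of lossless compression (Corollary 4.3).
- We identify the dominant mechanisms (Section 5). At large depth, neurons that are never active remove three quarters of the parameters. Changes of basis among neurons that are always active remove almost all of the remaining quarter.

## 2. Related Work

Functional dimension was introduced by Grigsby, Lindsey, Meyerhoff and Wu (2022), who showed that it varies over parameter space. It is the rank of the finite-width neural tangent kernel on the domain. Grigsby and Lindsey (2024) and Bona-Pellissier, Malgouyres and Bachoc (2024) study it as a measure of complexity. Its maximum was determined for various architectures by Phuong and Lampert (2020), GLR, and Grillo and Montúfar (2026). Gegenfurtner, Grillo and Montúfar (2026) describe the symmetries of a class of three-layer networks and estimate the fraction that is identifiable. We know of no earlier limit theorem for the functional dimension of deep random networks.

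A second line of work studies the degeneration of deep random networks. Their infinite-width covariance is the iterated arc-cosine kernel (Cho and Saul, 2009; Hanin, 2023). Without biases, the angle between two fixed inputs in layer $\ell$ decays like $3\pi/\ell$ (Hayou, Doucet and Rousseau, 2019). Dying neurons are studied by Rister and Rubin (2020). Labatie (2019) and Luther and Seung (2019) describe the tendency of deep neurons to be always on or always off. Serra, Kumar and Ramalingam (2020) use such neurons for lossless compression. Here we need sharp estimates that hold over a whole domain, together with a matching lower bound on rank.

Several of our tools are borrowed. Reading weights from the intersections of bent hyperplanes is due to Rolnick and Kording (2020), and Lemma A.2 is an infinitesimal version for non-adjacent layers. Lemma A.1 is a form of the transversality theorem of Masden (2022). The blow-up in Lemma B.2 is familiar from noncommutative rank. Appendix E uses the vertex-addition argument of rigidity theory and matrix completion (see Singer and Cucuringu, 2010).

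## 3. Notation and Background

We consider the architecture $(n_0,\dots,n_d)=(k,n,\dots,n,1)$ with $k\ge2$ and $d\ge3$. It has $L=d-1$ hidden layers with activation $\sigma(x)=\max(x,0)$. As in GLR, the output has no bias. A parameter $\theta=(W^1,b^1,\dots,W^d)$ has $(d-2)n^2+O(n)$ entries and defines a function $F_\theta$. The pre-activation of a hidden neuron $v$ is $z_v$, and its zero set is the *bent hyperplane* of $v$.

Throughout, $X$ is either $\mathbb R^k$ or an open ball in $\mathbb R^k$. The *functional dimension* on $X$ is
$$\dim_X(\theta)=\dim\operatorname{span}\{\nabla_\theta F_\theta(x)\},$$
where $x$ ranges over the points of $X$ such that $(\theta,x)\mapsto F_\theta(x)$ is smooth near $(\theta,x)$. For $X=\mathbb R^k$ this is the definition used in GLR.

A *random parameter* has independent centered Gaussian entries. Weights have variance $2/\text{fan-in}$ and biases have a fixed variance $\beta^2>0$. This is the distribution in the experiments of GLR. After rescaling the inputs and pre-activations, which takes balls to balls, we may assume that the first-layer weights and all biases have variance $1$. We call a parameter *generic* if its entries are algebraically independent over $\mathbb Q$. A random parameter is almost surely generic.

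To make the domain compact, multiply every bias by an extra input $t$. Each $z_v$ then becomes a positively homogeneous function of $\xi=(x,t)$. We identify $x$ with the unit vector $(x,1)/|(x,1)|$ and write $\bar X$ for the closure of $X$ in the unit sphere. It is a smooth compact manifold with boundary, and a closed hemisphere when $X=\mathbb R^k$. For $f\in C(\bar X)$, let $Z(f)$ be its zero set.

A neuron is *dead* if $z_v<0$ on $\bar X$, *linear* if $z_v>0$ on $\bar X$, and *switching* otherwise.

Let $g_1,g_2,\dots$ be independent centered Gaussian processes with covariances
$$K_1(\xi,\xi')=\xi\cdot\xi',\qquad K_{\ell+1}(\xi,\xi')=tt'+2\,\mathbb E\big[\sigma(g_\ell(\xi))\,\sigma(g_\ell(\xi'))\big].$$
The process $g_\ell$ describes one neuron of layer $\ell$ at infinite width. Its *switching probability* is
$$p_\ell=\mathbb P\big(Z(g_\ell)\ne\emptyset\big).$$

## 4. Main Results

**Theorem 4.1.** *Fix $k\ge2$, $d\ge3$ and $X$. There is a constant $c_X(d)$ with $0<c_X(d)<d-2$ such that, for a random parameter,*
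$$\frac{\dim_X(\theta)}{n^2}\longrightarrow c_X(d)\qquad(n\to\infty)$$
*in probability and in mean. For two hidden layers, $c_X(3)=\mathbb P\big(Z(g_1)\cap Z(g_2)\neq\emptyset\big)$.*

**Theorem 4.2.** *As $d\to\infty$, we have $c_X(d)\sim p_1+\dots+p_{d-1}$. Explicitly:*

1. *If $X$ is a ball, then*
$$c_X(d)\sim\sqrt{\pi k}\,(\log d)^{3/2}.$$
2. *If $X=\mathbb R^k$, then*
$$c_X(d)\sim\kappa\,d^{2/3},\qquad \kappa=\frac{3}{\sqrt{2\pi}}\Big(\frac{3\pi}2\Big)^{1/3}\,\mathbb E\max_{0\le s\le1}B_s,$$
*where $B$ is fractional Brownian motion with $\mathbb E(B_s-B_{s'})^2=|s-s'|^{4/3}$.*

Neither law depends on the bias variance. The first does not depend on the ball, and the second does not depend on the input dimension.

Let $\operatorname{size}_X(\theta)$ be the least number of nonzero weights and biases in a feedforward ReLU network, of any architecture, that equals $F_\theta$ on $X$.

**Corollary 4.3.** *Let $X$ be a ball and let $\varepsilon>0$. For every sufficiently large $d$, with probability tending to $1$ as $n\to\infty$,*
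$$1-\varepsilon\le\frac{\operatorname{size}_X(\theta)}{\sqrt{\pi k}\,(\log d)^{3/2}\,n^2}\le1+\varepsilon .$$
*The upper bound is achieved within the original architecture.*

**Proof Sketch.** Where the bent hyperplanes of two neurons $u$ and $w$ meet, the function determines $\partial z_w/\partial\sigma(z_u)$ up to scaling. This quantity is a polynomial in the weights. We show that these polynomials account for the functional dimension up to $o(n^2)$. We also show that exact intersections may be replaced by near misses on a fixed grid. Neurons then fall into finitely many types, and the rank depends only on the number of neurons of each type. Taking $t$ copies of every neuron multiplies the rank by at least $t^2$, which forces convergence.

In a deep layer, about half of the neurons are dead and about half are linear. The linear neurons form a channel of width about $n/2$ through the network. A switching neuron reads from this channel through one vector and writes to it through another, and a crossing reveals the inner product of two such vectors. We prove that a typical switching neuron crosses many more than $n$ others. It therefore contributes about $n$ dimensions.

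It remains to compute $p_\ell$. On a ball, the normalized process $g_\ell$ is a random constant plus a fluctuation of size $1/\ell$ with correlation length $\ell^{-1/2}$. On $\mathbb R^k$, the biases keep separating inputs of different norms while the nonlinearity draws them together. The balance gives a radial fractional Brownian motion of size $\ell^{-1/3}$.

Complete proofs are in the appendices.

## 5. Mechanisms That Dominate at Large Depth

Two mechanisms give an upper bound on $c_X(d)$.

1. *Dead neurons.* The parameters incident to a dead neuron have no effect. This is the first mechanism listed by GLR.
2. *Changes of basis among linear neurons.* The linear neurons of a layer can be mixed by a matrix close to the identity, provided the next layer undoes the mixing. This is the usual symmetry of linear networks. It is not on the list of GLR.

**Proposition 5.1.** *We have*
$$c_X(d)\le\sum_{\ell=2}^{L}\frac{(1+p_\ell)(1+p_{\ell-1})-(1-p_\ell)^2}{4}\le\sum_{\ell=1}^Lp_\ell .$$

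*Proof.* Delete the dead neurons. Let $N_\ell$ neurons remain in layer $\ell$, of which $M_\ell$ are linear. By Lemmas C.1 and C.2 and the symmetry of $g_\ell$,
$$N_\ell/n\to(1+p_\ell)/2,\qquad M_\ell/n\to(1-p_\ell)/2$$
in probability. Since $p_\ell>0$ (Appendix C), we have $M_\ell\le N_{\ell-1}$ with probability tending to $1$.

For $2\le\ell\le L$, let $A_\ell$ be a matrix supported on the rows and columns of the linear neurons of layer $\ell$. Put $A_0=A_1=A_d=0$. For small $\tau$, the substitution
$$W^\ell\mapsto e^{\tau A_\ell}W^\ell e^{-\tau A_{\ell-1}},\qquad b^\ell\mapsto e^{\tau A_\ell}b^\ell$$
keeps the linear neurons positive on $\bar X$ and preserves $F_\theta$ on $X$.

Suppose the derivative of this substitution at $\tau=0$ vanishes. If $A_{\ell-1}=0$, then $A_\ell W^\ell=0$. The rows of $W^\ell$ belonging to linear neurons are independent, so $A_\ell=0$. By induction all $A_\ell$ vanish. Hence
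$$\dim_X(\theta)\le\sum_{\ell=2}^L(N_\ell N_{\ell-1}-M_\ell^2)+O(n),$$
which gives the first inequality. By the AM–GM inequality, the middle expression in the proposition is at most $\sum_{\ell\ge2}p_\ell+\frac18\big[(1+p_1)^2-(1+p_L)^2\big]$. The last term is at most $p_1$. ∎

Since $p_\ell\to0$, the two mechanisms remove fractions $3/4-o(1)$ and $1/4-o(1)$ of the parameters as $d\to\infty$. Theorem 4.2 says that all other mechanisms together remove only a vanishing fraction of what is left.

## 6. Comparison with Experiments

With the input dimension fixed at $5$, GLR observed that full functional dimension becomes slightly less likely as the width grows. Theorem 4.1 shows that its probability tends to zero, and that a fixed positive fraction of the dimension is lost. Theorem 4.2 quantifies their observation that the loss grows with depth. It also shows that sampling inputs from a fixed bounded region can greatly underestimate the functional dimension of a deep network on $\mathbb R^k$.

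GLR also observed peaks in the distribution, spaced about $n$ apart. Our theorems concern the scale $n^2$ and do not establish these peaks. We note only that dead neurons can produce this spacing. A neuron in the last hidden layer has a single outgoing weight, so its death removes $n+1$ dimensions modulo scaling, whereas a neuron in an interior layer carries $2n$.

## 7. Conclusions and Further Questions

For wide random networks with fixed input dimension, parameter space is far from a faithful model of function space. At large depth, the number of effective parameters is asymptotic to the width times the number of switching neurons.

Our limits take $n\to\infty$ first. It would be useful to know how large the width must be for Theorem 4.2 to apply, and to find the fluctuations around the limit. We have no closed formula for $c_X(d)$ at a fixed $d\ge4$. Finally, Theorem B.1 does not assume Gaussian or independent weights. It may therefore give a way to follow the functional dimension through training, whenever the distributions of the neurons have a limit.

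---

## Appendix A. Path Polynomials and Crossings

Form a graph on the hidden neurons and two further vertices, $\mathrm{in}$ and $\mathrm{out}$. The edges between consecutive hidden layers, and from the last hidden layer to $\mathrm{out}$, are labeled by the weights. There is also an edge from $\mathrm{in}$ to each hidden neuron $v$, labeled by a vector in $\mathbb R^{k+1}$. In the first layer this vector lists the weights and the bias of $v$. In later layers it is $(0,b_v)$.

Write $u<w$ if $u$ lies in an earlier layer than $w$, with $\mathrm{in}$ first and $\mathrm{out}$ last. The *gap* of the pair is the difference of their layers.

For a set $S$ of hidden neurons, let $T^S_{wu}$ be the sum, over directed paths from $u$ to $w$ with all interior vertices in $S$, of the product of the labels. Put
$$S(\xi)=\{v:z_v(\xi)>0\},\qquad T_{wu}(\xi)=T_{wu}^{S(\xi)}.$$
Then $F_\theta(x)=T_{\mathrm{out},\mathrm{in}}(x)\cdot(x,1)$. For disjoint sets $S$ and $A$, splitting a path at its visits to $A$ gives
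$$T^{S\cup A}_{wu}=T^S_{wu}+\sum_{j\ge1}\ \sum_{\substack{u<v_1<\dots<v_j<w\\ v_i\in A}}T^S_{wv_j}\cdots T^S_{v_2v_1}T^S_{v_1u}.\tag{1}$$

**Lemma A.1.** *Let $\theta$ be generic and $x\in X$. Let $S=S(x)$, and let $U$ be the set of neurons that vanish at $x$. For every $A\subseteq U$, every neighborhood of $x$ contains a nonempty open set on which no pre-activation vanishes and the active set is $S\cup A$.*

*Proof.* For $v\in U$ and $x'$ near $x$,
$$z_v(x')=\zeta_v(x')+\sum_{u\in U,\ u<v}T^S_{vu}\,\sigma(z_u(x')),\qquad \zeta_v(x')=T^S_{v,\mathrm{in}}\cdot(x',1).$$
The affine functions $\zeta_v$ have the common zero $x$. Each is the sum of $b_v$ and terms that involve no bias of $U$.

If their linear parts had rank $r<|U|$, some $(r+1)$-minor of the augmented coefficient matrix would be a nonzero polynomial in $\theta$. By genericity it would not vanish, contradicting the existence of a common zero. So the linear parts are independent.

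Thus $(\zeta_v)_{v\in U}$ takes all sufficiently small values near $x$. The displayed system is triangular, so $(z_v)_{v\in U}$ does too. ∎

A dot denotes the derivative of a polynomial at $\theta$ in a direction $\dot\theta$, with the set $S$ held fixed. Let $V_\theta$ be the space of directions such that $\dot T_{\mathrm{out},\mathrm{in}}(x)=0$ at every $x\in X$ off the bent hyperplanes. By Lemma A.1 these points are dense. The gradient at any smooth point is therefore a limit of gradients at such points, and
$$\dim_X(\theta)=\operatorname{codim}V_\theta .$$

**Lemma A.2.** *Let $\theta$ be generic, and suppose that at every point of $X$ each hidden layer has an active neuron. For $\dot\theta\in V_\theta$ there are locally constant functions $\chi_v$ on $Z(z_v)\cap X$, depending linearly on $\dot\theta$, such that*
$$\dot T_{wu}(x)=\big(\chi_w(x)-\chi_u(x)\big)\,T_{wu}(x)$$
*whenever $u<w$ are hidden neurons that both vanish at $x\in X$.*

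*Proof.* Take $S$ and $U$ as in Lemma A.1. That lemma gives $\dot T^{S\cup A}_{\mathrm{out},\mathrm{in}}=0$ for all $A\subseteq U$. Apply (1) with $|A|\le2$ and subtract. For $v,u,w\in U$ with $u<w$, we find that the products
$$T^S_{\mathrm{out},v}\,T^S_{v,\mathrm{in}}\qquad\text{and}\qquad T^S_{\mathrm{out},w}\,T^S_{wu}\,T^S_{u,\mathrm{in}}$$
have derivative zero.

The factors $T^S_{\mathrm{out},v}$ and $T^S_{v,\mathrm{in}}$ are nonzero polynomials, so they are nonzero at $\theta$. Define
$$\chi_v(x)=-\dot T^S_{\mathrm{out},v}\big/T^S_{\mathrm{out},v}.$$
The first product gives $\dot T^S_{v,\mathrm{in}}=\chi_v(x)T^S_{v,\mathrm{in}}$. The second then gives the stated identity.

If $x'$ is close to $x$, then $S(x')=S\cup A$ for some $A\subseteq U$. Expand $T_{\mathrm{out},v}(x')$ by (1). By the identity just proved, the derivative of each term telescopes to $-\chi_v(x)$ times that term. Hence $\chi_v(x')=\chi_v(x)$ for $x'\in Z(z_v)$ near $x$. ∎

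A *square* is a continuous map $\varphi:[0,1]^2\to X$. A pair $(f,g)$ *crosses on* $\varphi$ if

- $f\circ\varphi$ is negative on the left edge and positive on the right edge, and
- $g\circ\varphi$ is negative on the bottom edge and positive on the top edge.

This is an open condition on $(f,g)\in C(\bar X)^2$.

We use two standard facts of plane topology. If a continuous function on $[0,1]^2$ has opposite strict signs on two opposite edges, then its zero set contains a continuum joining the other two edges. Moreover, a continuum joining top to bottom meets every continuum joining left to right.

## Appendix B. Functional Dimension in the Wide Limit

Call probability measures $\mu_1,\dots,\mu_L$ on $C(\bar X)$ *regular* if the following hold.

- **(R1)** For all $\ell$ and all $\xi\in\bar X$, we have $\mu_\ell\{f(\xi)>0\}>0$.
- **(R2)** For all $\ell$ and every nonempty compact $Q\subseteq\bar X$, both $\max_Qf$ and $\min_Qf$ are nonzero $\mu_\ell$-almost surely.
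- **(R3)** For $\ell\ne\ell'$ and $\mu_\ell\otimes\mu_{\ell'}$-almost every $(f,g)$, every neighborhood of every common zero contains a square on which $(f,g)$ crosses.

**Theorem B.1.** *Let $\theta_n$ be generic parameters of width $n\to\infty$. Suppose that for each layer $\ell$ the empirical measure $\frac1n\sum_v\delta_{z_v}$ converges weakly to $\mu_\ell$, and that the limits are regular. Then $\dim_X(\theta_n)/n^2$ converges to a number that depends only on $\mu_1,\dots,\mu_L$.*

A *grid* $\mathcal Q$ is a finite cover of $\bar X$ by compact connected sets $Q$, each with a base point $o_Q\in Q$. Its *mesh* is the largest diameter of these sets. The *grid polynomials* are the polynomials $T_{wu}(o_Q)$, where $Q\in\mathcal Q$ and $u<w$ are hidden neurons whose zero sets both meet $Q$. Let $R_{\mathcal Q}(\theta)$ be the rank of their Jacobian at $\theta$.

The next three lemmas assume the hypotheses of Theorem B.1.

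**Lemma B.2.** *The ratio $R_{\mathcal Q}(\theta_n)/n^2$ converges to a number $c(\mathcal Q)$ that depends only on $\mathcal Q$ and the $\mu_\ell$.*

*Proof.* The *type* of a neuron records its layer, the sets $Q$ that its zero set meets, and the base points at which it is positive. Let $m$ be the vector that counts the neurons of each type. By (R2), the type is locally constant at $\mu_\ell$-almost every function. Hence $m/n$ converges to a vector $\bar m$ determined by $\mathcal Q$ and the $\mu_\ell$.

Up to renaming variables, the grid polynomials depend only on $m$, and they make sense for every nonnegative integer vector $m$. Let $R(m)$ be their generic Jacobian rank, which is also their transcendence degree. They have integer coefficients and $\theta_n$ is generic, so $R_{\mathcal Q}(\theta_n)=R(m)$. Clearly $R(m)\le|m|_1^2$.

Suppose $m'$ is obtained from $m$ by adding one neuron $v$. Then
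$$R(m)\le R(m')\le R(m)+|\mathcal Q|\,|m|_1.\tag{2}$$
The first inequality follows by setting the new weights to zero. For the second, (1) shows that the new grid polynomials are polynomials in the old ones and in the quantities $T_{wv}(o_Q)$ and $T_{vu}(o_Q)$.

Next, for every positive integer $t$,
$$R(tm)\ge t^2R(m).\tag{3}$$
To see this, take $t$ copies of each neuron and evaluate the Jacobian at the weights $W^\ell\otimes I_t$. Write a perturbation as $\sum_{a,b}\dot W^{\ell}_{ab}\otimes E_{ab}$, where the $E_{ab}$ are matrix units. The perturbation of each path matrix is then $\sum_{a,b}\dot T_{ab}\otimes E_{ab}$, where $\dot T_{ab}$ is the perturbation that $(\dot W^\ell_{ab})_\ell$ induces in the original network. So the Jacobian is a direct sum of $t^2$ copies of the original one.

By (2) and (3), $R(\lfloor n\bar m\rfloor)\ge\lfloor n/j\rfloor^2R(\lfloor j\bar m\rfloor)$ for every $j$. Hence $R(\lfloor n\bar m\rfloor)/n^2$ converges to its supremum. By (2), replacing $\lfloor n\bar m\rfloor$ by $m$ changes $R$ by $o(n^2)$. ∎

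**Lemma B.3.** *For every grid, $\dim_X(\theta_n)\le R_{\mathcal Q}(\theta_n)+O(n)$.*

*Proof.* Suppose all grid polynomials have derivative zero in the direction $\dot\theta$. Fix $Q$. Let $S$ be the set of neurons that are positive on all of $Q$, and let $A$ be the set of neurons whose zero sets meet $Q$. Since $Q$ is connected, $S\subseteq S(\xi)\subseteq S\cup A$ for all $\xi\in Q$.

By (1) at $o_Q$ and induction on the gap, $\dot T^S_{wu}=0$ for all $u<w$ in $A$. Impose the $O(n)$ further equations
$$\dot T^S_{v,\mathrm{in}}=0,\qquad\dot T^S_{\mathrm{out},v}=0\quad(v\in A),\qquad\dot T^S_{\mathrm{out},\mathrm{in}}=0 .$$
Then (1) gives $\dot T_{\mathrm{out},\mathrm{in}}(\xi)=0$ on all of $Q$. Doing this for every $Q$ puts $\dot\theta$ in $V_{\theta_n}$. ∎

The converse is the main step. It must recover the equations of near misses from those of true intersections.

**Lemma B.4.** *For every $\varepsilon>0$ there is $\delta>0$ such that every grid of mesh at most $\delta$ satisfies $R_{\mathcal Q}(\theta_n)\le\dim_X(\theta_n)+L\varepsilon n^2$ for large $n$.*

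*Proof.* By (R1), every point has a closed neighborhood on which $f>0$ with positive $\mu_\ell$-probability. By compactness and weak convergence, Lemma A.2 therefore applies for large $n$.

We prove the following statement by induction on $j$.

$(H_j)$ There is $\delta_j>0$ such that, for large $n$, the space $V_{\theta_n}$ has a subspace $V_j$ of codimension at most $j\varepsilon n^2$ with this property. On $V_j$, we have $\dot T_{wu}(\xi)=0$ whenever $u<w$ are hidden neurons with gap at most $j$ and $\xi\in\bar X$ is within $\delta_j$ of both zero sets.

The lemma follows from $(H_L)$ with $\delta=\delta_L$. The statement $(H_0)$ is vacuous, and we take $\delta_0=1$.

Assume $(H_{j-1})$. Cover $\bar X$ by finitely many closed balls $B'$ of $\bar X$, of radius $\delta_{j-1}/8$. Let $B$ be the concentric open ball of twice the radius. Each $B$ is connected.

*Step 1: one equation per pair and ball suffices.* Let $u<w$ have gap $j$, and suppose some point of $B'$ is within $\delta_{j-1}/2$ of both zero sets. Then every $\xi\in B$ is within $\delta_{j-1}$ of both.

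For $\xi'$ near $\xi$, formula (1) expresses $T_{wu}(\xi')-T_{wu}(\xi)$ through chains whose intermediate neurons vanish at $\xi$. Every factor in such a chain has gap less than $j$, so it has derivative zero on $V_{j-1}$. Thus, on $V_{j-1}$, the function $\xi\mapsto\dot T_{wu}(\xi)$ is locally constant on $B$, and hence constant.

*Step 2: most near misses are crossings.* Fix $B$ and two layers with gap $j$. Let $\mathcal N_\eta$ be the set of pairs $(f,g)$ such that some point of $B'$ is within $\eta$ of both $Z(f)$ and $Z(g)$. These sets are closed. As $\eta\to0$, they decrease to the set of pairs with a common zero in $B'$.

By (R3), almost every pair in this limit set crosses on some square in $B$. Crossing is an open condition and $C(\bar X)^2$ is separable, so countably many squares suffice. We can therefore choose a finite family of squares in $B$, and a small $\eta$, such that the closed set
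$$\{(f,g)\in\mathcal N_\eta:\ (f,g)\text{ crosses on no square of the family}\}$$
has arbitrarily small measure. Call a pair of neurons in this set *exceptional for $B$*.

Make these choices for all balls and all pairs of layers with gap $j$, using a common $\eta=\delta_j\le\delta_{j-1}/2$. By the portmanteau theorem, we can arrange that for large $n$ there are at most $\varepsilon n^2/2$ exceptional triples $(u,w,B)$.

*Step 3: the equations.* For each exceptional triple, impose $\dot T_{wu}=0$ at one point of $B$.

For each chosen square $\varphi$, and each neuron $v$ that is negative on its left edge and positive on its right edge, fix a top-to-bottom continuum in the zero set of $z_v\circ\varphi$. The function $\chi_v$ is constant on the image of this continuum. Impose that this constant is zero. Do the same with the two directions exchanged. This adds only $O(n)$ equations.

Let $V_j\subseteq V_{j-1}$ be the resulting subspace. If $(z_u,z_w)$ crosses on a chosen square in $B$, then the two continua meet. Lemma A.2 gives $\dot T_{wu}=0$ at the corresponding point of $B$. So every pair in $\mathcal N_{\delta_j}$, exceptional or not, has $\dot T_{wu}=0$ at some point of $B$. By Step 1 this holds on all of $B$, which proves $(H_j)$. ∎

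*Proof of Theorem B.1.* Lemmas B.2–B.4 give
$$\lim_{n\to\infty}\frac{\dim_X(\theta_n)}{n^2}=\inf_{\mathcal Q}c(\mathcal Q)=\lim_{\operatorname{mesh}\mathcal Q\to0}c(\mathcal Q).\tag{4}$$
∎

## Appendix C. Gaussian Neurons and Transversality

Let $\mu_\ell$ now be the law of $g_\ell$. The following lemma is standard (compare Hanin, 2023).

**Lemma C.1.** *For a random parameter, the empirical measure of layer $\ell$ converges weakly to $\mu_\ell$ in probability.*

*Proof.* Given the earlier layers, the neurons of layer $\ell+1$ are independent centered Gaussian processes with covariance
$$tt'+\frac2n\sum_u\sigma(z_u(\xi))\,\sigma(z_u(\xi')).$$
Induction and Jensen's inequality give $\mathbb E|z_v(\xi)-z_v(\xi')|^{2j}\le C_{\ell,j}|\xi-\xi'|^{2j}$ on $\mathbb R^{k+1}$. This gives moment bounds and, by Kolmogorov's criterion, tightness. Induction and the conditional Chebyshev inequality show that the displayed covariance converges in probability to $K_{\ell+1}(\xi,\xi')$.

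Hence two distinct neurons of layer $\ell$ converge jointly in law to $\mu_\ell\otimes\mu_\ell$. By exchangeability, the layer average of every bounded continuous test function converges in $L^2$. ∎

Since $\sigma(x)=(x+|x|)/2$, we have $K_{\ell+1}=tt'+\frac12K_\ell+\frac12\mathbb E|g_\ell(\xi)g_\ell(\xi')|$. Therefore
$$K_\ell-2^{1-\ell}K_1\ \text{ is positive semidefinite.}\tag{5}$$

**Lemma C.2.** *The measures $\mu_1,\dots,\mu_L$ are regular.*

*Proof.* Condition (R1) is clear. Condition (R2) is the theorem of Ylvisaker (1968): the maximum of a continuous Gaussian process with nowhere vanishing variance on a compact metric space has no atoms. We prove (R3) in three steps.

*Smoothness.* We claim that, away from the origin, $g_\ell$ has a mean-square gradient that is locally $\alpha$-Hölder in $L^2$ for every $\alpha<1/2$. Kolmogorov's criterion then gives sample paths of class $C^{1,\alpha}$ for every $\alpha<1/2$.

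The claim is clear for $g_1$. Assume it for $g_\ell$. The kernel $K_{\ell+1}$ is the Gram kernel of the map $\xi\mapsto(t,\sqrt2\,\sigma(g_\ell(\xi)))\in\mathbb R\oplus L^2$. The derivative of its second component is $\sqrt2\,\mathbf 1_{g_\ell(\xi)>0}\nabla g_\ell(\xi)$. The signs of $g_\ell(\xi)$ and $g_\ell(\xi')$ differ with probability $O(|\xi-\xi'|)$. By Hölder's inequality, this derivative is $\alpha$-Hölder in $L^2$ for every $\alpha<1/2$. This proves the claim for $g_{\ell+1}$.

*No common singular zeros.* Let $f=g_\ell$ and $g=g_{\ell'}$. Let $M$ be $X$ or the boundary of $\bar X$, and let $m=\dim M$. By (5), at each point of $M$ the vector $(f,d(f|_M))\in\mathbb R^{m+1}$ has a uniformly bounded density. The same holds for $g$.

If both vectors vanish at one point, then both are $O(\eta^\alpha)$ at a nearby point of an $\eta$-net of $M$. On the event that the Hölder norms are below a given bound, this has probability $O(\eta^{2\alpha(m+1)-m})$. For $\alpha$ close to $1/2$, this tends to zero with $\eta$. So almost surely, at every common zero in $M$, one of the two restricted differentials is nonzero.

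*Crossing.* By symmetry, consider a common zero $\xi\in M$ with $d(f|_M)\ne0$. Condition on $f$. The regular part of $Z(f)\cap M$ is a $C^1$ manifold, and it has a countable neighborhood base of closed discs. By (R2), almost surely $g$ takes both signs on each of these discs on which it has a zero.

Hence there is a path in $Z(f)\cap M$, arbitrarily close to $\xi$, that starts where $g<0$ and ends where $g>0$. Flow this path a short time in both directions along a vector field on $M$ that increases $f$. This gives a map of $[0,1]^2$ with the four required signs. If $M$ is the boundary, push the map slightly into $X$, which preserves the strict signs. ∎

*Proof of Theorem 4.1.* By Lemma C.1, every subsequence has a further subsequence along which the empirical measures converge almost surely. Theorem B.1 and Lemma C.2 then give convergence in probability. The ratios are bounded, so they also converge in mean.

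For neurons in adjacent layers, $T_{wu}$ is a single weight. So (4) gives
$$c_X(d)\ge\sum_{\ell=1}^{L-1}\mathbb P\big(Z(g_\ell)\cap Z(g_{\ell+1})\ne\emptyset\big).$$
When $d=3$, the number $c(\mathcal Q)$ is exactly the probability that some $Q$ meets both $Z(g_1)$ and $Z(g_2)$. Letting the mesh tend to zero gives equality.

The support of $\mu_\ell$ is the closure of its reproducing kernel Hilbert space. By (5), it contains all linear functions of $\xi$. Some pair of these crosses on a square, so $c_X(d)>0$ and every $p_\ell>0$. The support of $\mu_2$ also contains $K_2(\cdot,\xi_0)$ for $\xi_0\in X$, and this function is positive on $\bar X$. Hence $p_2<1$, and Proposition 5.1 gives $c_X(d)<d-2$. ∎

## Appendix D. Bent Hyperplanes in Deep Layers

Put $\lambda=2/(3\pi)$. Say that $f\in C(\bar X)$ is *$A$-rich at layer $\ell$* if
$$\mathbb P\big(Z(g_{\ell'})\cap Z(f)\ne\emptyset\big)\ge A/\ell\qquad\text{for all }\ell'\in[\ell/2,2\ell].$$
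Here $f$ is held fixed.

**Proposition D.1.** *As $\ell\to\infty$,*
$$p_\ell\sim\frac{3\sqrt{\pi k\log\ell}}{2\ell}\quad\text{if $X$ is a ball},\qquad p_\ell\sim\sqrt{\frac2\pi}\;\frac{\mathbb E\max_{[0,1]}B}{(\lambda\ell)^{1/3}}\quad\text{if }X=\mathbb R^k .$$
*In both cases, for every fixed $A$, the probability that $g_\ell$ is $A$-rich at layer $\ell$ is $(1-o(1))p_\ell$.*

We use the following standard facts about a centered Gaussian process with its $L^2$ metric (Ledoux and Talagrand, 1991).

- *Sudakov–Fernique inequality.* Increasing all distances increases the expected maximum.
- *Dudley's bound.* The expected supremum of the increments over pairs at distance at most $\delta$ is at most $C\int_0^\delta\sqrt{\log N(u)}\,du$, where $N(u)$ is the covering number.
- *Concentration.* The variance of the maximum is at most a constant times the largest pointwise variance. The $L^1$ and $L^2$ norms of a seminorm of the process are comparable.

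### D.1. Nearly constant processes

**Lemma D.2.** *Let $G$ be a continuous centered Gaussian process of unit variance on a compact set. Suppose $w=\mathbb E(\max G-\min G)$ is below a small absolute constant.*

1. *There are a standard Gaussian $\gamma$ and an independent Gaussian process $Y$, vanishing at one point, such that $G$ and $\gamma+Y$ have the same signs and $\mathbb E\sup|G-\gamma-Y|=O(w^2)$.*
2. *$\mathbb P(\min G\le0\le\max G)=w/\sqrt{2\pi}+O(w^2)$.*
3. *If $H(G)$ is formed from values of $G$ by nested maxima and minima over compact sets, then*
$$\mathbb P\big(H(G)\le0\le\max G\big)\le\mathbb E\big(\max G-H(G)\big)+O(w^2).$$

*Proof.* Let $\gamma=G(\xi_0)$ and $Y(\xi)=G(\xi)/\mathbb E[G(\xi)\gamma]-\gamma$. Then $Y$ is uncorrelated with $\gamma$. All $L^2$ distances are $O(w)$, so $\mathbb E[G(\xi)\gamma]=1-O(w^2)$. This proves (1).

The event in (2) says that $-\gamma\in[\min Y,\max Y]$. This interval contains $0$. If its length is $R$, its Gaussian measure is $R/\sqrt{2\pi}+O(R^2)$. We have $\mathbb ER=w+O(w^2)$ and $\mathbb ER^2=O(w^2)$, which proves (2).

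The event in (3) says that $-\gamma\in[H(Y),\max Y]$. The density of $\gamma$ is less than $1$, and $H$ is $1$-Lipschitz in the supremum norm. This proves (3). ∎

Let $G_\ell$ be $g_\ell$ normalized to unit variance, and let $w_\ell=2\,\mathbb E\max_{\bar X}G_\ell$. By homogeneity we may evaluate at $(x,1)$, where $g_\ell$ has variance $q_\ell(x)=|x|^2+\ell$.

For two inputs $x,y$, let $\cos\omega$ be the correlation at layer $\ell$, and let $e_\ell=\|G_\ell(x)-G_\ell(y)\|_2=2\sin(\omega/2)$. The arc-cosine formula of Cho and Saul (2009) reads
$$K_{\ell+1}(x,y)=1+\sqrt{q_\ell(x)q_\ell(y)}\,\Big(\cos\omega+\tfrac12\psi(e_\ell)\Big),\qquad\psi(e)=\frac2\pi\int_0^\omega\tau\sin\tau\,d\tau.\tag{6}$$
Since $e\,de=\sin\omega\,d\omega$ and $e\le\omega\le e+Ce^3$,
$$\lambda e^3\le\psi(e)\le\lambda e^3(1+Ce^2).$$
Also, $e^2-\psi(e)$ is strictly increasing on $[0,2]$.

### D.2. Proof of Proposition D.1 for a ball

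In this subsection, distances between inputs are Euclidean.

*Step 1: the metric.* Let $h=|x-y|$ be small and put $r=\lambda\sqrt\ell\,h$. We claim that, uniformly,
$$\lambda\ell\,e_\ell=\frac r{1+r}\big(1+O(h+1/\ell)\big).\tag{7}$$

Write $q,q'$ for the two variances at layer $\ell$, and let $D_\ell=\|g_\ell(x,1)-g_\ell(y,1)\|_2$. Then $D_1=h$, and by (6),
$$D_{\ell+1}^2=D_\ell^2-\sqrt{qq'}\,\psi(e_\ell),\qquad D_\ell^2=(\sqrt q-\sqrt{q'})^2+\sqrt{qq'}\,e_\ell^2 .$$
Here $\ell\le\sqrt{qq'}\le\ell+C$. So the relative decrease of $D_\ell^2$ in one step is at most $CD_\ell/\sqrt\ell\le Ch$. It follows that $1/D_{\ell+1}-1/D_\ell\le C/\sqrt\ell$, and hence $1/D_\ell\le1/h+C\sqrt\ell$.

Since $|q-q'|\le Ch$, this gives
$$(\sqrt q-\sqrt{q'})^2\le Ch^2/\ell\le C(1/\ell+h^2)D_\ell^2 .$$
Therefore $e_\ell=D_\ell\,\ell^{-1/2}(1+O(1/\ell+h^2))$, and the recursion sharpens to
$$\frac1{D_{\ell+1}}-\frac1{D_\ell}=\frac{\lambda}{2\sqrt\ell}\big(1+O(1/\ell+h)\big).$$
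Summing gives $1/D_\ell=(1/h+\lambda\sqrt\ell)(1+O(h))$, which proves (7).

*Step 2: the maximum.* Put $\hat G=\lambda\ell G_\ell$ and $\Lambda=\sqrt{(k/2)\log\ell}$. By (7) and the triangle inequality along segments, for large $\ell$ all $L^2$ distances of $\hat G$ are at most $\min(C,2r)$. For fixed $\rho\in(0,1)$ and large $\ell$, Dudley's bound gives
$$\mathbb E\sup_{r(x,y)\le\rho}|\hat G(x)-\hat G(y)|\le C\rho\Lambda,\tag{8}$$
with $C$ independent of $\rho$.

A subset of $\bar X$ of small fixed diameter $h$ has a $\rho$-net, in the metric $r$, with $O_\rho(\ell^{k/2})$ points. On this net the $L^2$ distances are at most $1+Ch$ for large $\ell$. Compare with independent Gaussians of variance $(1+Ch)^2/2$ and use (8). The expected maximum over the subset is at most $(1+Ch+C\rho+o(1))\Lambda$.

A bounded number of such subsets covers $\bar X$. After subtracting $\hat G(x_0)$ for a fixed $x_0$, their maxima have bounded variance. So the same bound holds for the maximum over $\bar X$.

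Conversely, a ball of radius $1/\log\ell$ contains $\ell^{k/2-o(1)}$ points whose mutual distances satisfy $r\ge\log\ell$. By (7), their $L^2$ distances are $1-o(1)$. The Sudakov–Fernique inequality gives the matching lower bound. Thus
$$\mathbb E\max\hat G\sim\Lambda,\quad\text{both on $\bar X$ and on any ball of radius $1/\log\ell$ in $X$.}\tag{9}$$
Lemma D.2 gives $p_\ell\sim2\Lambda/(\lambda\ell\sqrt{2\pi})$, which is the stated formula.

*Step 3: many pieces of the zero set.* Fix $\rho$, and then fix an integer $N$. Near the center of $X$, place closed balls $C_1,\dots,C_N$ of radius $1/\log\ell$, with centers spaced $4/\log\ell$ apart along a line. Put $\rho'=\rho/(\lambda\sqrt\ell)$ and
$$H(G)=\min_i\ \max_{x\in C_i}\ \min_{|y-x|\le\rho'}G(y).$$
By (8) and (9), $\mathbb E(\max G_\ell-H(G_\ell))\le(C\rho+o(1))w_\ell$, with $C$ independent of $N$ and $\rho$.

Apply Lemma D.2(3) to $G_\ell$ and to $-G_\ell$. Outside an event of probability $(C\rho+o(1))p_\ell$, the following holds whenever $g_\ell$ has a zero. For every $i$, there are two closed balls of radius $\rho'$, centered in $C_i$, on which $g_\ell$ has opposite strict signs.

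Take parallel diameters of these two balls, perpendicular to the line of centers. They are opposite sides of a rectangle. So $Z(g_\ell)$ contains a continuum of diameter at least $2\rho'$ that lies within $\rho'$ of $C_i$. Choose points $x_i,y_i$ on it with $|x_i-y_i|=\rho'$.

*Step 4: richness.* Hold these points fixed. An independent copy of $g_{\ell'}$ vanishes somewhere on $Z(g_\ell)$ if it has opposite signs at $x_i$ and $y_i$ for some $i$. We bound the probability $P$ of this event from below.

Consider any sequence of such configurations with $\ell'/\ell\to\tau\in[1/2,2]$. By (7), the increments of $\lambda\ell'G_{\ell'}$ on the $2N$ points converge to those of $N$ independent centered Gaussian pairs $(a_i,b_i)$ with
$$\mathbb Ea_i^2=\mathbb Eb_i^2=\frac12,\qquad\|a_i-b_i\|_2=\frac{\rho\sqrt\tau}{1+\rho\sqrt\tau}.$$
Let $J_i$ be the interval with endpoints $a_i$ and $b_i$. Lemma D.2(1) and Fatou's lemma give
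$$\liminf\lambda\ell'P\ge\frac{\mathbb E\,|J_1\cup\dots\cup J_N|}{\sqrt{2\pi}}=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\Big(1-\mathbb P(u\notin J_1)^N\Big)\,du .$$
The right side tends to infinity with $N$, uniformly in $\tau$. So for a suitable $N$ and all large $\ell$, the functions from Step 3 are $A$-rich. Letting $\rho\to0$ finishes the proof. ∎

### D.3. Proof of Proposition D.1 for $\mathbb R^k$

*Step 1: the metric.* Use the radial coordinate $s=\sqrt{\ell/q_\ell(x)}\in[0,1]$, with $s=0$ at infinity. Let $s'$ be the coordinate of a second input $y$.

Define acute angles by $\sin\alpha_j=q_{j+1}(x)^{-1/2}$ and $\sin\alpha_j'=q_{j+1}(y)^{-1/2}$. Then (6) becomes
$$e_{j+1}^2=\cos\alpha_j\cos\alpha_j'\,\big(e_j^2-\psi(e_j)\big)+f_j,\qquad f_j=2-2\cos(\alpha_j-\alpha'_j).\tag{10}$$
This extends by continuity to points at infinity.

With $a=s/\sqrt\ell$, we have $\sin\alpha_j=a(1-(\ell-j-1)a^2)^{-1/2}$. For $j<\ell$, its derivative in $a$ lies between $1$ and $(\ell/j)^{3/2}$. Therefore
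$$\frac{(s-s')^2}\ell\le f_j\le\Big(1+\frac Cj\Big)\Big(\frac\ell j\Big)^3\frac{(s-s')^2}\ell .\tag{11}$$

For the upper bound, fix $\varepsilon\in(0,1/2]$. Define $e_*$ by letting $\lambda e_*^3$ be the maximum of $f_j$ over $(1-\varepsilon)\ell\le j<\ell$. The sequence $y_i=e_*+2/(\lambda i)$ satisfies
$$y_i^2-y_{i+1}^2\le\frac{4y_i}{\lambda i^2}\le\lambda(y_i^3-e_*^3).$$
For large $\ell$, we have $\sqrt2\le y_6\le2$. Also $e_j\le\sqrt2$ for $j\ge2$, because $K_j\ge0$ on $\bar X$. By (10) and the monotonicity of $e^2-\psi(e)$, the sequence $y_6,y_7,\dots$ dominates $e_j$ throughout the window. Hence
$$e_\ell\le\frac{1+C/\ell}{1-\varepsilon}\cdot\frac{|s-s'|^{2/3}}{(\lambda\ell)^{1/3}}+\frac C{\varepsilon\ell}.\tag{12}$$

For the lower bound, fix $s\ne s'$. By (12), $e_j\le C\ell^{-1/3}$ for $\ell/2\le j\le\ell$. So for $\ell/2\le j<\ell$, (10) and (11) give
$$e_{j+1}^2\ge e_j^2-\lambda e_j^3+(s-s')^2/\ell-C\ell^{-5/3}.$$
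As long as $\lambda e_j^3\le(1-\varepsilon)(s-s')^2/\ell$, each step increases $e_j^2$ by at least a positive constant times $1/\ell$. This cannot last for the whole range, since $e_j^2=o(1)$. No step decreases $e_j^2$ by more than $C/\ell$. So once $e_j^2$ passes the threshold, it never falls more than $C/\ell$ below it. Together with (12), this proves
$$(\lambda\ell)^{1/3}e_\ell\longrightarrow|s-s'|^{2/3}.\tag{13}$$

*Step 2: the maximum.* Take $\varepsilon=1/2$ in (12). For $u$ above a constant times $1/\ell$, the covering numbers of $G_\ell$ satisfy $N(u)\le1+C(u\ell^{1/3})^{-3/2}$.

For smaller $u$, note that (6) gives $\|g_\ell(\xi)-g_\ell(\xi')\|_2^2\le\ell|\xi-\xi'|^2$ by induction. The variances on the unit sphere are at least $1$, so $N(u)\le(C\sqrt\ell/u)^k$. Dudley's bound now gives, for fixed $\eta\in(0,1)$,
$$\mathbb E\sup_{|s-s'|\le\eta}|G_\ell(\xi)-G_\ell(\xi')|\le\big(C\sqrt\eta+o(1)\big)\,\ell^{-1/3}.\tag{14}$$
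The supremum includes pairs of inputs in different directions.

By (13) and (14), $(\lambda\ell)^{1/3}w_\ell\to2\,\mathbb E\max B$. Lemma D.2 gives the stated formula for $p_\ell$.

*Step 3: richness.* Fix a finite subset of $(0,1)$ that is $\eta$-dense in $[0,1]$. Let $\Sigma_1,\Sigma_2,\dots$ be the spheres in $\mathbb R^k$ on which $s$ takes these values. Their radii are at least $c_\eta\sqrt\ell$.

Apply Lemma D.2(3) to $\pm G_\ell$ with $H(G)=\max_i\min_{\Sigma_i}G$, and use (14). Outside an event of probability $(C\sqrt\eta+o(1))p_\ell$, if $g_\ell$ has a zero, then it has opposite strict signs on two of these spheres.

In a coordinate plane, consider a quarter annulus between the two spheres. The set $Z(g_\ell)$ contains a continuum joining its straight sides. Choose $N$ points on this continuum in equally spaced directions.

For any two of these points, $\cos\alpha_j\cos\alpha_j'\ge1-C_\eta/\ell$ for every $j$. Also $(e^2-\psi(e))^{-1/2}\le1/e+C$ on $(0,2]$. So (10) gives
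$$1/e_{j+1}\le(1+C_\eta/\ell)(1/e_j+C).$$
The initial distance $e_1$ is bounded below in terms of $N$. Hence, for large $\ell$ and all $\ell'\le2\ell$, we have $e_{\ell'}\ge c_\eta'/\ell$, where $c'_\eta>0$ does not depend on $N$.

Let $\ell'\in[\ell/2,2\ell]$. By the Sudakov–Fernique inequality, the expected range of an independent copy of $G_{\ell'}$ on the $N$ points is at least $c''_\eta\sqrt{\log N}/\ell$. It is at most $w_{\ell'}=o(1)$. By Lemma D.2(2), for a suitable $N$ this copy vanishes somewhere on the continuum with probability at least $A/\ell$. Letting $\eta\to0$ finishes the proof. ∎

## Appendix E. Proofs of Theorem 4.2 and Corollary 4.3

**Lemma E.1.** *Assign a vector of $\nu$ indeterminates to each vertex of a simple graph, and assign to each edge the inner product of the vectors at its ends. If $J$ vertices have degree at least $\nu/\varepsilon$, then these inner products have generic Jacobian rank at least $(1-\varepsilon)\nu J$.*

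*Proof.* Order the vertices at random. A vertex of degree $\Delta\ge\nu/\varepsilon$ has fewer than $\nu$ earlier neighbors with probability $\nu/(\Delta+1)\le\varepsilon$. So in some order, at least $(1-\varepsilon)J$ vertices have $\nu$ or more earlier neighbors.

For each such vertex, select $\nu$ edges to earlier neighbors. The Jacobian of the selected inner products, with respect to the vectors at these vertices, is block triangular. The rows of each diagonal block are the vectors at $\nu$ distinct vertices. Each block is therefore generically invertible. ∎

*Proof of Theorem 4.2.* By Proposition D.1, the sum $\sum_{\ell\le L}p_\ell$ has the stated asymptotics in both cases. Proposition 5.1 gives the upper bound. By (4), it suffices to prove a matching lower bound on $c(\mathcal Q)$ for every grid $\mathcal Q$.

Fix $\varepsilon\in(0,1/4)$ and put $A=4/\varepsilon^2$. Choose $\ell_0\ge10/\varepsilon$ such that, for all $\ell\ge\ell_0$,
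$$p_\ell\le\varepsilon,\qquad\mathbb P(g_\ell\text{ is $A$-rich at layer }\ell)\ge(1-\varepsilon)p_\ell .$$
Fix a large $d$ and a grid $\mathcal Q$. The statements below hold with probability tending to $1$ as $n\to\infty$.

*A specialization.* Each layer from $\ell_0$ to $L$ contains at least $\nu=\lfloor(1-2\varepsilon)n/2\rfloor$ linear neurons. Select $\nu$ of them in each such layer, and call them the *channel*.

Hold the grid polynomials fixed. Specializing their variables cannot increase their generic rank. We specialize as follows.

- Join consecutive layers of the channel by identity matrices.
- Give each switching neuron $v$, in a layer strictly between $\ell_0$ and $L$, a free vector $I_v\in\mathbb R^\nu$ of weights from the channel and a free vector $O_v\in\mathbb R^\nu$ of weights to the channel.
- Set all other weights to zero.

Channel neurons are active at every base point. So if $u<w$ are two of these switching neurons, with gap at least $2$, then
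$$T_{wu}(o_Q)=\langle I_w,O_u\rangle+(\text{terms of degree at least }4).$$
Multiply all free variables by $\tau$, divide by $\tau^2$, and let $\tau\to0$. By lower semicontinuity of rank, $R_{\mathcal Q}(\theta)$ is at least the generic rank of the products $\langle I_w,O_u\rangle$, taken over those pairs whose zero sets meet a common $Q$. These pairs are the edges of a bipartite graph with vertices $I_v$ and $O_v$.

*Degrees.* Call a neuron *good* if its layer satisfies $2\ell_0<\ell\le(1-\varepsilon)L$ and it has the same type as some function that is $A$-rich at layer $\ell$. The type frequencies converge, so such a layer has at least $((1-\varepsilon)p_\ell-o(1))n$ good neurons.

For the same reason, a good neuron in layer $\ell$ shares some $Q$ with at least $(A/\ell-o(1))n$ neurons of each hidden layer in $[\ell/2,2\ell]$. Each of the intervals $[\ell/2,\ell-2]$ and $[\ell+2,(1+\varepsilon)\ell]$ lies strictly between $\ell_0$ and $L$ and contains at least $\varepsilon\ell/2$ integers. So both vertices of a good neuron have degree at least $(2/\varepsilon-o(1))n\ge\nu/\varepsilon$.

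Lemma E.1 now gives
$$c(\mathcal Q)\ge(1-2\varepsilon)(1-\varepsilon)^2\sum_{2\ell_0<\ell\le(1-\varepsilon)L}p_\ell .$$
The right side does not depend on $\mathcal Q$, so it is a lower bound for $c_X(d)$. By Proposition D.1, the sum is at least $(1-\varepsilon-o(1))\sum_{\ell\le L}p_\ell$ as $d\to\infty$. Letting $\varepsilon\to0$ proves the theorem. ∎

*Proof of Corollary 4.3.* For the lower bound, choose $\dim_X(\theta)$ rational points of $X$, off the bent hyperplanes, at which the gradients are independent. Near $\theta$, the outputs at these points are algebraically independent polynomials with rational coefficients. Since $\theta$ is generic, their values are algebraically independent numbers. These values lie in the field generated by the parameters of any ReLU network that computes $F_\theta$ on $X$. Hence $\operatorname{size}_X(\theta)\ge\dim_X(\theta)$, and Theorems 4.1 and 4.2 apply.

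For the upper bound, use the notation of Proposition 5.1. Set all parameters incident to dead neurons to zero. Then treat the layers $\ell=2,\dots,L-1$ in order.

The $M_\ell\times N_{\ell-1}$ matrix of weights into the linear neurons has full row rank. Replace these neurons by invertible linear combinations for which this matrix contains an $M_\ell\times M_\ell$ identity block. Add biases large enough to keep them positive on the bounded set $X$. Undo this affine change in the weights and biases of layer $\ell+1$. The function on $X$ is unchanged. The next weight matrix is multiplied on the right by an invertible matrix, so the rank condition persists.

The number of nonzero parameters that remain is at most
$$\sum_{\ell=2}^L(N_\ell N_{\ell-1}-M_\ell^2)+n^2+O(n)\le\Big(\sum_{\ell=1}^Lp_\ell+1+o(1)\Big)n^2 .$$
Proposition D.1 completes the proof. ∎
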